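# A Short Proof of the coNP-Completeness of Stable Conditional Independence Implication

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the theorem of Niepert, Van Gucht, and Gyssens that the implication problem for stable conditional independence (CI), relative to probability measures on finite domains, is coNP-complete. We attach a linear operator to each CI statement, so that the statement holds stably exactly when the operator annihilates the entropy function. All these operators are diagonal in one basis. This yields both directions of the known lattice-inclusion criterion, and hence membership in coNP, with no inference system and no induction. Hardness follows directly from satisfiability. A separate argument shows that hardness persists when the stability of the antecedents must follow from the antecedents themselves.

*Key words:* conditional independence, stable conditional independence, implication problem, computational complexity, entropy

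## 1 Introduction

Reasoning under uncertainty relies on knowing which random variables are irrelevant to which others. A conditional independence (CI) statement $I(A,B|C)$ records that the variables in $A$ carry no information about those in $B$ once those in $C$ have been observed. Further observations can destroy such an independence. Statements that survive all further observations were studied by Matúš [1], and were called *stable* by de Waal and van der Gaag [2].

Niepert, Van Gucht, and Gyssens [3] (see also [4]) proved that deciding whether a set of stable CI statements implies a CI statement, over finite domains, is coNP-complete. Their proof rests on a criterion from their earlier paper [5] (journal version [6]), which equates implication with an inclusion of semi-lattices. In [5], one downward induction relates this inclusion to an inference system, and a second shows that the system is sound. Completeness is derived from the theorem of Geiger and Pearl on saturated statements [7]. The hardness proof in [3] then passes through an auxiliary variant of 3SAT and a translation with eight cases.

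In this paper, we prove the theorem, including the criterion, from two textbook facts: conditional mutual information is nonnegative and vanishes exactly under conditional independence, and satisfiability is NP-complete. We show that (1) both directions of the criterion follow from a one-line eigenvalue computation, and (2) hardness needs only one CI statement per propositional variable and one per clause. We also show that (3) the problem remains hard for sets of statements that imply their own stability, a case not covered by the reduction in [3].

Several ingredients are known. The criterion and the use of Möbius coefficients in its proof are from [5]. For entropy, these coefficients are essentially Yeung's $I$-measure [8]. Two-point counterexamples go back to dependency theory [9], and Kenig and Suciu [10] use their entropy functions for CI implication. The closest relative of our operator argument is the subset determination theorem of Lang et al. [11, Theorem 4.1]. There, conditioning is the action of a commutative idempotent monoid, and a vanishing region of an abstract information diagram has vanishing atoms. The diagonalization itself is that of the Möbius algebra of a lattice [12]. Using one element per literal is a standard device in reductions, and Hannula [13] gives related reductions for information inequalities over two-point measures. Our contribution is to treat stability as membership in the kernel of a diagonal operator, and to give the two reductions.

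## 2 Conditional Independence

We fix a finite set $S$ of random variables. Juxtaposition denotes union, and we identify an element with its singleton. A *probability measure* is a joint distribution of the variables in $S$ on arbitrary finite domains.

**Definition 1** *A* CI statement *has the form $I(A,B|C)$, where $A,B,C\subseteq S$ are pairwise disjoint. A probability measure $P$* satisfies *it if $P(\mathbf c)P(\mathbf a,\mathbf b,\mathbf c)=P(\mathbf a,\mathbf c)P(\mathbf b,\mathbf c)$ for all values $\mathbf a,\mathbf b,\mathbf c$ of $A,B,C$.*

The *entropy function* $H_P:2^S\to\mathbb R$ is given by $H_P(Y)=-\sum_{\mathbf y}P(\mathbf y)\log_2P(\mathbf y)$, where $\mathbf y$ ranges over the values of $Y$ of positive probability. The following is standard [14, Section 2.6].

**Proposition 2** *The conditional mutual information*
$$H_P(AC)+H_P(BC)-H_P(ABC)-H_P(C)$$
*is nonnegative, and it is zero if and only if $P$ satisfies $I(A,B|C)$.*

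This quantity for $I(A,BD|C)$ is the sum of those for $I(A,D|C)$ and $I(A,B|CD)$. Hence a measure that satisfies $I(A,BD|C)$ also satisfies $I(A,B|CD)$. This is the familiar *weak union* property.

## 3 Stable Conditional Independence

**Definition 3** *A probability measure* stably satisfies *$I(A,B|C)$ if it satisfies $I(A,B|C')$ whenever $C\subseteq C'\subseteq S-AB$. For a set $\mathcal C$ of CI statements and a CI statement $c$, we write $\mathcal C\models_s c$ if every probability measure that stably satisfies all members of $\mathcal C$ satisfies $c$.*

Thus the antecedents are assumed to be stable, as they are in the hardness proof of [3]. Definition 9 of [3] also admits a narrower reading, which we treat in Section 4.1.

### *3.1 CI Statements as Diagonal Operators*

**Definition 4** *Let $c=I(A,B|C)$. The* semi-lattice *of $c$ [5] is*
$$\mathcal L(c)=\{X\subseteq S\mid C\subseteq X,\ A\not\subseteq X,\ B\not\subseteq X\}.$$
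*The* operator *of $c$ is the linear map $Q_c$ on functions $f:2^S\to\mathbb R$ given by*
$$(Q_cf)(Y)=f(YC)-f(YCA)-f(YCB)+f(YCAB).$$

We write $\mathcal L(\mathcal C)$ for $\bigcup_{c'\in\mathcal C}\mathcal L(c')$. By Proposition 2, $P$ satisfies $c$ exactly when $Q_cH_P$ vanishes at $\emptyset$. Stability says that it vanishes everywhere.

**Lemma 5** *$P$ stably satisfies $c=I(A,B|C)$ if and only if $Q_cH_P=0$.*

**Proof:** Let $Y\subseteq S$ and $Z=YC$. By Proposition 2, $(Q_cH_P)(Y)=0$ if and only if $P$ satisfies $I(A-Z,B-Z|Z)$. The sets $Z$ disjoint from $AB$ give exactly the statements required for stable satisfaction. For any other $Z$, the statement follows from the required statement $I(A,B|Z-AB)$ by weak union on each side. ∎

For $X\subseteq S$, let $e_X(Y)=1$ if $Y\subseteq X$, and $e_X(Y)=0$ otherwise. When the subsets of $S$ are listed by size, the matrix $(e_X(Y))$ is triangular with unit diagonal. Hence the $e_X$ form a basis of the space of functions $2^S\to\mathbb R$. Since $e_X(YZ)=e_X(Y)e_X(Z)$ for all $Y$ and $Z$, we have

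$$Q_ce_X=e_X(C)\bigl(1-e_X(A)\bigr)\bigl(1-e_X(B)\bigr)\,e_X=\begin{cases}e_X&\text{if }X\in\mathcal L(c),\\ 0&\text{otherwise.}\end{cases}\tag{1}$$

**Example 6** *Let $S=\{a,b,d\}$, where $a$ and $b$ are independent fair bits and $d$ is their sum modulo 2. Then $H_P=2e_S-e_a-e_b-e_d+e_\emptyset$. For $c=I(a,b|\emptyset)$ we have $\mathcal L(c)=\{\emptyset,d\}$, so $Q_cH_P=e_\emptyset-e_d$. This function vanishes at $\emptyset$ but not at $d$. Thus $P$ satisfies $c$, but not stably.*

### *3.2 The Lattice-Inclusion Criterion*

The criterion of [5] can be read off from (1).

**Theorem 7** *$\mathcal C\models_s c$ if and only if $\mathcal L(c)\subseteq\mathcal L(\mathcal C)$.*

**Proof:** Suppose that the inclusion holds, and let $P$ stably satisfy $\mathcal C$. Write $H_P=\sum_Xm_Xe_X$. For each $c'\in\mathcal C$, Lemma 5 and (1) give
$$0=Q_{c'}H_P=\sum_{X\in\mathcal L(c')}m_Xe_X.$$
By linear independence, $m_X=0$ for all $X\in\mathcal L(\mathcal C)$, and so for all $X\in\mathcal L(c)$. Hence $Q_cH_P=0$ by (1), and $P$ satisfies $c$.

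Conversely, let $X\in\mathcal L(c)-\mathcal L(\mathcal C)$. Let $P$ make the variables in $X$ constant and all other variables equal to one common fair bit. Then $H_P=e_S-e_X$. Since $S$ lies in no semi-lattice, (1) gives $Q_{c'}H_P=0$ for all $c'\in\mathcal C$, whereas $(Q_cH_P)(\emptyset)=-1$. So $P$ stably satisfies $\mathcal C$ and violates $c$. ∎

## 4 Computational Complexity of Stable CI Implication

Let `STABLE-IMPLICATION` be the problem of deciding, on input $(S,\mathcal C,c)$, whether $\mathcal C\models_s c$. We will reduce to it the unsatisfiability problem for formulas in conjunctive normal form (CNF), which is coNP-complete [15]. We regard a clause as a set of literals and a formula as a set of clauses.

**Definition 8** *Let $\Phi$ be a CNF formula over a set $T$ of propositional variables. Let $S$ consist of the literals $x$ and $\bar x$, for $x\in T$, and two new elements $r$ and $s$. Put*
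$$\mathcal C_\Phi=\{I(x,\bar x|\emptyset)\mid x\in T\}\ \cup\ \{I(r,s|K)\mid K\in\Phi\},\qquad c_0=I(r,s|\emptyset).$$

**Example 9** *For $\Phi=(x\vee y)\wedge\bar x$ we obtain*
$$\mathcal C_\Phi=\{I(x,\bar x|\emptyset),\ I(y,\bar y|\emptyset),\ I(r,s|xy),\ I(r,s|\bar x)\}.$$
*The satisfying assignment makes $\bar x$ and $y$ true. If $\bar x,y,r,s$ all equal one fair bit and $x,\bar y$ are constant, then $\mathcal C_\Phi$ holds stably and $c_0$ fails.*

We are ready to prove the main result.

**Theorem 10** ([3, Theorem 30]) `STABLE-IMPLICATION` *is coNP-complete.*

**Proof:** By Theorem 7, $\mathcal C\not\models_s c$ if and only if some $X\subseteq S$ lies in $\mathcal L(c)-\mathcal L(\mathcal C)$. Such an $X$ is verified with three inclusion tests per statement. Hence the problem is in coNP.

For hardness, note that $\mathcal L(c_0)$ consists of all sets of literals. A set $X$ of literals lies outside $\mathcal L(\mathcal C_\Phi)$ if and only if

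$$X\text{ contains }x\text{ or }\bar x\text{ for every }x\in T,\quad\text{and}\quad K\not\subseteq X\text{ for every }K\in\Phi.\tag{2}$$

If an assignment satisfies $\Phi$, then its set of false literals satisfies (2). Conversely, if $X$ satisfies (2), then the literals outside $X$ include no complementary pair and meet every clause, so making them true satisfies $\Phi$. By Theorem 7, $\Phi$ is therefore unsatisfiable if and only if $\mathcal C_\Phi\models_s c_0$. The instance is computable in polynomial time. ∎

### *4.1 Antecedents That Imply Their Own Stability*

The proof of the theorem is complete. We now turn to the narrower reading of [3, Definition 9], in which stability has to be a consequence of the antecedents.

**Definition 11** *A set $\mathcal C$ of CI statements is* self-stable *if every probability measure that satisfies all members of $\mathcal C$ stably satisfies them.*

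For self-stable $\mathcal C$, the relation $\models_s$ is ordinary CI implication, so the certificates in the proof of Theorem 10 apply unchanged. Hardness needs an additional argument, since neither reduction so far guarantees self-stability. For instance, the reduction in [3] maps $x\vee y$ to $\{I(x,y|\emptyset)\}$ over four variables, and this set is not self-stable by the construction in Example 6.

**Proposition 12** *From a CNF formula $\Phi$ one can compute in polynomial time a self-stable set $\mathcal C'_\Phi$ that implies $c_0$ if and only if $\Phi$ is unsatisfiable. Hence* `STABLE-IMPLICATION` *remains coNP-hard under the promise that the antecedents form a self-stable set.*

**Proof:** Add to $\Phi$ the clauses $\{x,\bar x\}$ for $x\in T$, which does not affect satisfiability. With $S$ as in Definition 8, let $\mathcal C'_\Phi$ consist of

(a) $I(x,\bar x|\emptyset)$ and $I(x,\bar x|y)$, for $x\in T$ and $y\in S-x\bar x$; and

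(b) $I(y,S-Ky|K)$, for $K\in\Phi$ and $y\in S-K$.

A set of literals that satisfies (2) lies outside $\mathcal L(\mathcal C'_\Phi)$. The statements $I(x,\bar x|\emptyset)$ and $I(r,S-Kr|K)$ give the converse, because $s\in S-Kr$. As before, $\mathcal C'_\Phi\models_s c_0$ if and only if $\Phi$ is unsatisfiable.

It remains to prove self-stability. Let $P$ satisfy $\mathcal C'_\Phi$. Each statement in (b) involves all of $S$, so it holds stably. For (a), we show that $P$ satisfies $I(x,\bar x|D)$ for every $D\subseteq S-x\bar x$.

Fix a value $\mathbf d=(d_1,\dots,d_k)$ of $D$. We may assume $P(\mathbf d)>0$, since otherwise the equation in Definition 1 is trivial. Let $u$ and $v$ be values of $x$ and $\bar x$ of positive probability, so that $P(u,v)=P(u)P(v)>0$. By (b) with $K=x\bar x$, each variable outside $x\bar x$ is independent of all the others jointly, given $x\bar x$. Hence these variables are mutually independent given $x\bar x$. Together with (a), this gives
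$$P(u,v,\mathbf d)=P(u,v)\prod_{j=1}^kP(d_j|u,v)=P(u)P(v)\prod_{j=1}^k\frac{P(d_j|u)\,P(d_j|v)}{P(d_j)}.$$
Thus $P(u,v,\mathbf d)=\alpha(u)\beta(v)$ for some functions $\alpha$ and $\beta$. This extends to all $u$ and $v$ if we let $\alpha$ and $\beta$ vanish on values of probability zero. Summing over $u$, over $v$, and over both yields $P(\mathbf d)P(u,v,\mathbf d)=P(u,\mathbf d)P(v,\mathbf d)$, as required. ∎

## 5 Discussion and Future Work

We have shown that the coNP-completeness of stable CI implication over finite domains follows from equation (1) and a direct encoding of satisfiability. Figure 1 compares the steps with those of the original proof.

| **Step** | **Proof in [3] and [5]** | **Present proof** |
|---|---|---|
| Inclusion gives implication | Inference system and two downward inductions [5, Theorems 3.8 and 5.3] | Equation (1) and linear independence |
| Implication gives inclusion | Completeness for saturated statements and the Kronecker property [5, Theorems 5.7 and 7.2, Proposition 8.2] | Equation (1) applied to a two-point measure, as used in [10] |
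| Hardness | A variant of 3SAT and eight translation rules [3, Section 5] | Arbitrary CNF formulas and two translation rules |

Fig. 1. The steps of the two proofs.

Equation (1) also explains the link with propositional logic found in [3]. An ordinary CI statement says that the coefficients $m_X$ sum to zero over its semi-lattice, so cancellation is possible, as in Example 6. A stable statement says that each of them is zero, so only the semi-lattice as a set matters.

We have not reproved the finite axiomatization of [5], which the complexity result does not need. Our argument uses the finiteness of entropies, and it would be interesting to find an equally short treatment of continuous random variables.
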